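# Sharp Conditioning Limits for the Identification of Port-Hamiltonian Systems from Spectral Zero Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Goyal and Van Dooren obtain a port-Hamiltonian realization of a strictly passive system with simple spectral zeros from the Loewner matrix at those zeros. We determine how well conditioned this matrix can be made if an $H_\infty$ error $\varepsilon$ is accepted. The number of ports and a bound on the ratio of gain to passivity margin are fixed throughout. For an explicit system of order $n$, every data set achieving this error, whatever its size and scaling, has condition number at least $\varepsilon^{-2+2/n}/16000$. Conversely, every system of order $n$ admits data of size $n$ with condition number $O(n^5\varepsilon^{-2+2/n})$. It also admits data of size $O(n\log(1/\varepsilon))$ with condition number $O(\varepsilon^{-2})$, independently of $n$ and of the pole locations. If the interpolation values carry errors of size $\delta$, the best accuracy that can be guaranteed for fixed $n$ is of order $\delta^{n/(2n-1)}$.

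## 1. Introduction

We consider strictly passive linear systems with real rational $m\times m$ transfer function $Z(s)$. The transpose and conjugate transpose of a matrix $X$ are denoted by $X^{\mathsf T}$ and $X^{\mathsf H}$, its spectral norm by $\|X\|$, and its spectral condition number by $\operatorname{cond}X$. We write $\|Z\|_\infty$ for the supremum of $\|Z(s)\|$ on the imaginary axis.

Building on [2, 3], Benner, Goyal and Van Dooren [1] showed that tangential data at the spectral zeros of $Z$ give a port-Hamiltonian realization, whose energy matrix is the Loewner matrix $\mathbb L$. Their construction takes the spectral zeros to be simple and uses a Cholesky factor of $\mathbb L$. Simplicity is generic, so it can be enforced by an arbitrarily small perturbation of $Z$. We ask what this costs in the conditioning of $\mathbb L$.

Let $\kappa(Z,N,\varepsilon)$ be the infimum of $\operatorname{cond}\mathbb L$ over all data sets with at most $N$ distinct nodes whose model is within $\varepsilon$ of $Z$. For systems of order $n$, normalized as in Definition 2.1, and for $0<\varepsilon\le 1/4$, we prove the following.

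- An explicit system $Z_n$ has $\kappa(Z_n,N,\varepsilon)\ge\varepsilon^{-2+2/n}/16000$ for every $N$.
- Every system has $\kappa(Z,n,\varepsilon)\le Cn^5\varepsilon^{-2+2/n}$. The exponent is therefore exact for each $n$.
- Every system has $\kappa(Z,Cn\log(1/\varepsilon),\varepsilon)\le C\varepsilon^{-2}$. This matches the lower bound up to a constant when $n\ge\log(1/\varepsilon)$.
- With errors of size $\delta$ in the interpolation values, the best guaranteed accuracy has exponent $n/(2n-1)$. For large $n$, about half of the digits are lost in the worst case.

The constant $C$ depends only on $m$ and on the gain bound $\mu$ of Definition 2.1.

The ill-conditioning of Pick and Loewner matrices with given nodes is well documented [4, 5]. Here the nodes are optimized, subject to the accuracy of the model. Work on robust passive forms, such as [6], concerns the choice of coordinates once a realization is available.

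The closest results concern Davies' approximate diagonalization problem [7]. Banks, Kulkarni, Mukherjee and Srivastava [8] showed that a complex perturbation of relative size $\varepsilon$ reduces the eigenvector condition number of any $n\times n$ matrix to $O(n^{3/2}/\varepsilon)$. Real perturbations are treated in [9, 10]. Since $\mathbb L$ is a Gram matrix of eigenvectors, our bounds should be compared with the square of theirs. Those results control the perturbation of a matrix rather than of a transfer function. They grow with $n$, and they do not give the exact exponent for fixed $n$.

Our lower bound adapts the Jordan block example from that literature. Our upper bounds use a matrix form of the Frostman shift [11]. The bound that is independent of $n$ rests on a lemma about critical values of Blaschke products, in the spirit of the approximation results in [12, 13].

Section 2 recalls the Loewner construction, and Section 3 proves the lower bounds. Section 4 shows how to move the spectral zeros while keeping the system real and passive. This is applied to data of size $n$ in Section 5 and to larger data sets in Section 6. Section 7 works out an example.

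## 2. Passive Systems and Loewner Models

For a rational matrix function, put $Z_*(s):=Z(-\bar s)^{\mathsf H}$. The spectral density of $Z$ is $\Phi:=Z+Z_*$.

**Definition 2.1.** Fix $m\ge1$ and $\mu\ge5$. For $n\geq 1$, the class $\mathcal P_n$ consists of the real rational $m\times m$ functions $Z$ of McMillan degree $n$ with all poles in the open left half-plane and
$$\|Z\|_\infty\le\mu,\qquad \Phi(\imath\omega)\succeq I\quad(\omega\in\mathbb R).$$

Every system that is strictly passive in the sense of [1] belongs to such a class after scaling. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and $\mu$, and $0<\varepsilon\le1/4$.

**Definition 2.2.** A *data set* $\mathcal D$ of size $N\ge1$ consists of a real matrix $D$ with $D+D^{\mathsf T}\succ0$ and a self-conjugate family $(\lambda_j,r_j,w_j)$, $j=1,\dots,N$. The nodes $\lambda_j$ are distinct with $\Re\lambda_j>0$, the vectors $r_j,w_j$ lie in $\mathbb C^m$, and
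$$\mathbb L:=\left[\frac{r_i^{\mathsf H}w_j+w_i^{\mathsf H}r_j}{\bar\lambda_i+\lambda_j}\right]_{i,j=1}^N\succ0 .$$
A *$\delta$-perturbation* of $\mathcal D$ replaces the $w_j$ by self-conjugate values $w_j'$ with $\|w_j'-w_j\|\le\delta\|r_j\|$.

Let $R$ and $W$ have columns $r_j$ and $w_j$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. The shifted Loewner matrix equals $\mathbb L\Lambda-W^{\mathsf H}R$. The model returned by [1, Algorithm 1] is therefore
$$Z_{\mathcal D}(s)=D+(DR-W)(s\mathbb L-\mathbb L\Lambda-BR)^{-1}B,\qquad B:=-W^{\mathsf H}-R^{\mathsf H}D .$$
By [1, Section 5], it is real and passive, and $Z_{\mathcal D}(\lambda_j)r_j=w_j$. We define
$$\kappa(Z,N,\varepsilon):=\inf\{\operatorname{cond}\mathbb L:\ \mathcal D\text{ has size at most }N,\ \|Z_{\mathcal D}-Z\|_\infty\le\varepsilon\}.$$
Rescaling the pairs $(r_j,w_j)$ does not change $Z_{\mathcal D}$, so this infimum includes diagonal scaling of $\mathbb L$.

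We will use the standard $J$-unitary matrix of tangential interpolation [14],
$$\Theta(s):=I+H(sI-\Lambda)^{-1}\mathbb L^{-1}H^{\mathsf H}J,\qquad H:=\begin{bmatrix}R\\W\end{bmatrix},\quad J:=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$
The equation $\mathbb L\Lambda+\Lambda^{\mathsf H}\mathbb L=H^{\mathsf H}JH$ gives
$$\Theta_*J\Theta=J,\qquad \Theta_*(\lambda_j)J\begin{bmatrix}r_j\\w_j\end{bmatrix}=0.\tag{1}$$
With $x(s)=(sI-\Lambda)^{-1}\mathbb L^{-1}B$, put
$$\begin{bmatrix}U\\V\end{bmatrix}:=\Theta\begin{bmatrix}I\\D\end{bmatrix}=\begin{bmatrix}I-Rx\\D-Wx\end{bmatrix}.\tag{2}$$
Then $(s\mathbb L-\mathbb L\Lambda-BR)x=BU$. Together with (1), this yields
$$Z_{\mathcal D}=VU^{-1},\qquad U_*\Phi_{\mathcal D}U=D+D^{\mathsf T}.\tag{3}$$

Most of our arguments use the variable $z=(1-s)/(1+s)$, which maps the right half-plane onto the unit disc. We keep the same names for functions, so that $Z_*(z)=Z(1/\bar z)^{\mathsf H}$, and we write $z_j$ for the image of $\lambda_j$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2$ of the unit circle with normalized measure. Let $\Pi$ be the orthogonal projection onto the negative powers of $z$. Put
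$$e_j(z):=\frac{(1+z_j)\,r_j}{\sqrt2\,(z-z_j)},\qquad \hat e_j(z):=\frac{(1+z_j)\,w_j}{\sqrt2\,(z-z_j)}.$$
Cauchy's formula gives $\langle\hat e_j,e_i\rangle=r_i^{\mathsf H}w_j/(\bar\lambda_i+\lambda_j)$. For $x\in\mathbb C^N$ and $f=\sum x_je_j$, it follows that
$$x^{\mathsf H}\mathbb Lx=2\Re\Big\langle\sum x_j\hat e_j,f\Big\rangle .\tag{4}$$
If $Z$ is analytic in the closed disc and $Z(z_j)r_j=w_j$, then $\Pi(Ze_j)=\hat e_j$, and hence
$$x^{\mathsf H}\mathbb Lx=\langle\Phi f,f\rangle .\tag{5}$$

The next lemma is a version of the identification result of [1] that needs no minimality assumption.

**Lemma 2.1.** *Let $Z$ be strictly passive, and let $U$ be a real rational $m\times m$ function such that $U_*\Phi U$ is constant and invertible. Suppose that $U$ and $ZU$ have no poles in the closed left half-plane or at $s=\infty$. Suppose also that the poles $\lambda_j$ of $U$ are simple, with rank-one residues whose ranges are spanned by self-conjugate vectors $r_j$. Then $w_j:=Z(\lambda_j)r_j$ and $D:=Z(\infty)$ define a data set with $Z_{\mathcal D}=Z$.*

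*Proof.* The $e_j$ are linearly independent, so $\mathbb L\succ0$ by (5). After multiplication by a constant matrix on the right, we may assume $U(\infty)=I$. Then
$$U=I+R(sI-\Lambda)^{-1}Y,\qquad V:=ZU=D+W(sI-\Lambda)^{-1}Y,$$
where no row of $Y$ vanishes. The residue of the constant function $U_*V+V_*U$ at $\lambda_j$ is zero, so $U_*(\lambda_j)w_j+V_*(\lambda_j)r_j=0$. These are the columns of the equation $W+D^{\mathsf T}R=Y^{\mathsf H}\mathbb L$. Hence $Y=-\mathbb L^{-1}B$, and $U,V$ agree with (2). ∎

## 3. Lower Bounds

Consider the system
$$Z_n:=\operatorname{diag}\left(\frac32\,\frac{2+z^n}{2-z^n},\ I_{m-1}\right),\qquad z=\frac{1-s}{1+s}.\tag{6}$$
On the circle, the first diagonal entry of its spectral density $\Phi_n$ is $9/|2-z^n|^2$. Thus $I\preceq\Phi_n\preceq9I$ and $Z_n\in\mathcal P_n$.

Given a data set and a scalar function $g$ on its nodes, define the operator $M_g$ on $\mathcal E:=\operatorname{span}\{e_j\}\subset L_2$ by $M_ge_j=g(z_j)e_j$.

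**Lemma 3.1.** *If $\|Z_{\mathcal D}-Z_n\|_\infty\le\varepsilon\le1/36$, then there is a function $g$ with $|g|\le1$, $g(\bar z)=\overline{g(z)}$ and $\|M_g\|\ge\varepsilon^{-1+1/n}/39$.*

*Proof.* Let $v$ be the first unit vector and put $f:=-\frac92\Pi(\Phi_{\mathcal D}^{-1}v)$. By (3), $\Phi_{\mathcal D}^{-1}=U(D+D^{\mathsf T})^{-1}U_*$. Here $U_*$ is analytic in the closed disc, and $U$ has at most simple poles at the $z_j$, with residues along $r_j$. Hence $f\in\mathcal E$.

We have $\Phi_n^{-1}v=\frac19(5-2z^n-2z^{-n})v$ and $\|\Phi_{\mathcal D}^{-1}-\Phi_n^{-1}\|_\infty\le4\varepsilon$. Therefore $\|f-z^{-n}v\|_2\le18\varepsilon$, which gives
$$\|f\|_2\le\tfrac32,\qquad \|\Pi(z^{n-1}f)\|_2\ge\tfrac12,\qquad \|\Pi(z^nf)\|_2\le18\varepsilon .$$

Put $t=\varepsilon^{1/n}$. Let $g_1=(z/t)^{n-1}$ for $|z|\le t$ and $g_2=t/z$ for $|z|>t$, both being zero elsewhere. Then $z^{n-1}=t^{n-1}g_1+t^{-1}g_2z^n$. Since $\Pi(z^le_j)=z_j^le_j$ for $l\geq0$, we obtain
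$$\Pi(z^{n-1}f)=t^{n-1}M_{g_1}f+t^{-1}M_{g_2}\Pi(z^nf).$$
Taking norms gives $\frac12\le\frac{39}2\,\varepsilon^{1-1/n}\max_i\|M_{g_i}\|$. ∎

**Theorem 3.1.** *For all $n,N\ge1$,*
$$\kappa(Z_n,N,\varepsilon)\ge\varepsilon^{-2+2/n}/16000 .$$

*Proof.* The bound is below $1$ if $\varepsilon>1/36$. Otherwise, let $\|Z_{\mathcal D}-Z_n\|_\infty\le\varepsilon$, and let $G$ be the Gram matrix of the $e_j$. On the circle, $\frac{17}{18}I\preceq\Phi_{\mathcal D}\preceq\frac{163}{18}I$, so (5) gives $\operatorname{cond}G\le10\operatorname{cond}\mathbb L$. In the basis $e_j$, the operator $M_g$ of Lemma 3.1 is diagonal with entries of modulus at most $1$. Hence $\|M_g\|^2\le\operatorname{cond}G$. Finally, $10\cdot39^2<16000$. ∎

A large condition number might be harmless in a better implementation. The next bound holds even in exact arithmetic.

**Theorem 3.2.** *Let $0<\delta\le1$. Every data set $\mathcal D$ has a $\delta$-perturbation $\mathcal D'$ for which either the Loewner matrix is not positive definite, or*
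$$\|Z_{\mathcal D'}-Z_n\|_\infty>\tfrac1{80}\,\delta^{n/(2n-1)} .$$

*Proof.* Call the right-hand side $\varepsilon$. If $\|Z_{\mathcal D}-Z_n\|_\infty>\varepsilon$, take $\mathcal D'=\mathcal D$. Otherwise take $w_j'=w_j+\delta g(z_j)r_j$, with $g$ from Lemma 3.1. We may assume that $\mathcal D'$ is a data set and that its model is bounded.

The difference $\Delta=Z_{\mathcal D'}-Z_{\mathcal D}$ satisfies $\Delta(z_j)r_j=\delta g(z_j)r_j$, so $\Pi(\Delta f)=\delta M_gf$ for $f\in\mathcal E$. Since $\delta\ge80\,\varepsilon^{2-1/n}$, we obtain $\|\Delta\|_\infty\ge\delta\|M_g\|>2\varepsilon$. The triangle inequality completes the proof. ∎

**Remark 3.1.** The spectral zeros of $Z_n$ are multiple. However, Theorem 3.1 holds, with $2\varepsilon$ on the right-hand side, for every system within $\varepsilon\le 1/8$ of $Z_n$. This includes systems with simple spectral zeros.

## 4. Moving the Spectral Zeros

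Let $Z\in\mathcal P_n$, and put $S:=(Z-I)(Z+I)^{-1}$ and $\sigma:=1/(1+\mu)$. The function $S$ has degree $n$ and is analytic in the closed disc. On the circle,
$$\sigma^2I\preceq\Psi:=I-S_*S=2(Z_*+I)^{-1}\Phi\,(Z+I)^{-1}\preceq I .$$

**Definition 4.1.** A real rational $m\times m$ function $F$ is an *admissible factor* if it is analytic in $|z|\le1$, satisfies $F_*F=\Psi$, and both $F^{-1}$ and $SF^{-1}$ are analytic in $|z|\ge1$, including $z=\infty$. Its *size* is the number of zeros of $\det F$ in the disc, counted with multiplicity.

A square rational function is *inner* if it is analytic in the closed disc and unitary on the circle. The following construction is classical.

**Lemma 4.1.** *There is an admissible factor of size $n$. If $F$ is admissible and $\Xi$ is real and inner, then $\Xi F$ is admissible.*

*Proof.* Take a minimal real realization $S=D_1+zC_1(I-zA_1)^{-1}B_1$ with $A_1A_1^{\mathsf T}+B_1B_1^{\mathsf T}=I$. Complete $[A_1\ B_1]$ to an orthogonal matrix by rows $[C_0\ D_0]$. Then $\Xi_0=D_0+zC_0(I-zA_1)^{-1}B_1$ is inner, and its determinant has $n$ zeros in the disc. Moreover,
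$$\Xi_0B_1^{\mathsf T}(zI-A_1^{\mathsf T})^{-1}=C_0(I-zA_1)^{-1},$$
so $\Xi_0S_*$ is analytic in the closed disc. This is the factorization of [15].

By spectral factorization [16], $\Xi_0\Psi\Xi_{0*}=OO_*$, where $O$ and $O^{-1}$ are real, rational and analytic in the closed disc. Put $F:=O_*\Xi_0$. Then $F_*F=\Psi$, and $F=O^{-1}(\Xi_0-\Xi_0S_*S)$ is analytic in the closed disc. The functions $F^{-1}=\Xi_{0*}O_*^{-1}$ and $SF^{-1}=(\Xi_0S_*)_*O_*^{-1}$ are analytic in $|z|\ge1$. The winding number of $\det F$ is $n$. The last assertion follows from $\Xi^{-1}=\Xi_*$. ∎

Let $F$ be admissible of size $N$, and let $X$ be a constant matrix with
$$\|X\|\le\tau:=\sigma^4\varepsilon/48 .$$
By the maximum principle, $\|F\|\le1$ in $|z|\le1$ and $\|F^{-1}\|\le1/\sigma$ in $|z|\ge1$. Thus $\det(I-XF^{-1})$ has no zeros or poles in $|z|\ge1$, including infinity. Consequently,
$$\frac{\det(F-X)}{\det F}=\frac{p_X}{p_0},\tag{7}$$
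where $p_X$ is a polynomial of degree $N$ whose zeros $z_1,\dots,z_N$ are those of $\det(F-X)$ in the disc. It is affine in each entry of $X$.

When these zeros are simple, we put
$$\gamma_j:=\frac{\|\operatorname{Res}_{z_j}(F-X)^{-1}\|}{1-|z_j|^2}.$$
We also let $\beta$ be the least constant such that $\sum_j(1-|z_j|^2)|h(z_j)|^2\le\beta\|h\|_2^2$ for all $h$ in the Hardy space $H_2$. Each term of this sum is at most $\|h\|_2^2$, so $\beta\le N$.

**Theorem 4.1.** *Let $X$ be real with $\|X\|\le\tau$, and let the zeros $z_j$ be simple. Then there is a data set $\mathcal D$ with these nodes such that $\|Z_{\mathcal D}-Z\|_\infty\le\varepsilon$ and*
$$\operatorname{cond}\mathbb L\le C\min\Big\{N\sum_j\gamma_j^2,\ \ \beta^2\max_j\gamma_j^2\Big\}.$$

*Proof.* Let $E_1=(I-X^{\mathsf T}X)^{1/2}$ and $E_2=(I-XX^{\mathsf T})^{1/2}$, and define
$$P:=E_1^{-1}(I-X^{\mathsf T}F)(F-X)^{-1}E_2,\qquad Q:=S(F-X)^{-1}E_2 .$$
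Both are analytic in $|z|\ge1$, because $(F-X)^{-1}=F^{-1}(I-XF^{-1})^{-1}$. Expanding and using $E_1^{-2}X^{\mathsf T}=X^{\mathsf T}E_2^{-2}$ gives
$$(I-X^{\mathsf T}F)_*E_1^{-2}(I-X^{\mathsf T}F)-(F-X)_*E_2^{-2}(F-X)=I-F_*F=S_*S .$$
Hence $P_*P-Q_*Q=I$.

The function $\tilde S:=QP^{-1}=S(I-X^{\mathsf T}F)^{-1}E_1$ is analytic in the closed disc, and $\|\tilde S-S\|_\infty\le(\tau+\tau^2)/(1-\tau)\le3\tau$. Since $\|S\|_\infty\le1-\sigma^2/2$, we have $\|\tilde S\|_\infty\le1-\sigma^2/4$. Thus $\tilde Z:=(I+\tilde S)(I-\tilde S)^{-1}$ is strictly passive, and
$$\|\tilde Z-Z\|_\infty\le2\cdot\frac4{\sigma^2}\cdot3\tau\cdot\frac2{\sigma^2}=\varepsilon .$$
In particular, $\frac12I\preceq\tilde\Phi\preceq CI$ on the circle.

Put $U:=P-Q=(I-\tilde S)P$. Then $\tilde ZU=P+Q$ and $U_*\tilde\Phi U=2I$. In the closed disc, $U$ differs from $(F-X)^{-1}$ by analytic factors which, together with their inverses, are bounded by $C$. So $U$ has simple poles at the $z_j$ with rank-one residues, $U^{-1}$ is analytic in the closed disc, and
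$$\|U^{-1}\|_\infty\le C,\qquad \|\operatorname{Res}_{z_j}U\|\le C\gamma_j(1-|z_j|^2).\tag{8}$$
Lemma 2.1 provides a data set with $Z_{\mathcal D}=\tilde Z$. We scale it so that $\|e_j\|_2=1$, that is, $e_j=(1-|z_j|^2)^{1/2}v_j/(z-z_j)$ with unit vectors $v_j$.

Let $f=\sum x_je_j$. The dual form of the inequality defining $\beta$, applied to each component, gives $\|f\|_2^2\le\beta\|x\|^2$. Since $U^{-1}(z_j)r_j=0$, the function $h=U^{-1}f$ is analytic in the closed disc, and $\|h\|_2\le C\|f\|_2$. Comparing residues in $f=Uh$ yields
$$|x_j|\le C\gamma_j(1-|z_j|^2)^{1/2}\|h(z_j)\|\le C\gamma_j\|f\|_2 .\tag{9}$$
Therefore $\|x\|^2\le C\min\{\sum\gamma_j^2,\ \beta\max\gamma_j^2\}\,\|f\|_2^2$. The result follows from (5) and $\beta\le N$. ∎

## 5. Data Sets of Size $n$

The residues that define $\gamma_j$ are the derivatives of the zeros $z_j$ with respect to $X$. Their average is therefore controlled by the length of a root locus.

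We write $\varphi_a(z)=(z-a)/(1-\bar az)$. A finite product of such factors with $|a|<1$ is a *Blaschke product*.

**Theorem 5.1.** *Let $Z\in\mathcal P_n$, and let $F$ be admissible of size $n$. Let the entries of $X$ be independent and uniform in $[-\tau/m,\tau/m]$. Then the $z_j$ are almost surely simple, and*
$$\mathbb E\sum_j\gamma_j\le Cn^2\varepsilon^{-1+1/n}.\tag{10}$$
*Consequently, $\kappa(Z,n,\varepsilon)\le Cn^5\varepsilon^{-2+2/n}$.*

*Proof.* To prove simplicity, first allow $X$ to be complex. The matrices $X$ for which $F(z)-X$ has corank at least two at some $z$ form a set of complex dimension at most $m^2-3$. The pairs $(z,X)$ of corank one form a manifold of dimension $m^2$. Its projection to $X$ is singular exactly where $\partial_z\det(F-X)=0$. By Sard's theorem, the zeros are simple for almost every small complex $X$. The discriminant of $p_X$ is thus a nonzero polynomial in $X$, and so it is nonzero for almost every real $X$.

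At a simple zero, implicit differentiation shows that $\partial z_j/\partial X_{il}$ is the $(l,i)$ entry of $\operatorname{Res}_{z_j}(F-X)^{-1}$. Hence
$$\gamma_j\le\sum_{i,l}\frac{|\partial z_j/\partial X_{il}|}{1-|z_j|^2}.\tag{11}$$

Let $b_0=\prod_a\varphi_a$, where $a$ runs over the $n$ zeros of $\det F$ in the disc. Then $b_0F^{-1}$ is analytic there and bounded by $1/\sigma$. Since $F(z_j)-X$ is singular, we obtain
$$|b_0(z_j)|\le\tau/\sigma=:\varrho^n,\qquad\text{where }\varrho^n\le\varepsilon.\tag{12}$$

Fix generic values of all entries of $X$ except one, called $x$, and write $p_X=p+xq$. We claim that
$$\int_{-\tau/m}^{\tau/m}\sum_j\frac{|dz_j/dx|}{1-|z_j|^2}\,dx\le22\,n^2\varrho .\tag{13}$$
If $p$ and $q$ are linearly dependent, no zero moves. Otherwise, every point other than a common zero of $p$ and $q$ is a zero of $p_X$ for at most one $x$, and all zeros lie on the curve $\Im(p\bar q)=0$.

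In each coordinate $\zeta=\varphi_a(z)$, this is a real algebraic curve of degree at most $2n$. Almost every horizontal or vertical line meets it in at most $2n$ points. Its Euclidean length within $|\zeta|\le t$ is therefore at most $8nt$.

If $\varrho\le1/2$, then (12) places each $z_j$ in one of the $n$ discs $|\varphi_a|\le\varrho$. In such a disc, $|dz|/(1-|z|^2)\le\frac43|d\varphi_a|$. The integral in (13) is then at most $\frac{32}3n^2\varrho$.

If $\varrho>1/2$, we use instead that at each $z_j$,
$$\tfrac34\le1-|b_0|^2\le\sum_a(1-|\varphi_a|^2)=(1-|z|^2)\sum_a|\varphi_a'| .$$
The integral is then at most $\frac{32}3n^2\le22n^2\varrho$. This proves (13).

Averaging (11) gives $\mathbb E\sum\gamma_j\le11m^3n^2\varrho/\tau$, which implies (10). The last assertion follows from Theorem 4.1. ∎

By Markov's inequality, the following procedure attains the bound of Theorem 5.1, up to a factor $4$, with probability at least $1/2$.

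> **Algorithm 1.** Regularized spectral zero data.
>
> **Input:** a model $Z\in\mathcal P_n$ and a tolerance $\varepsilon$.
>
> 1. Compute $S$ and the factor $F$ of Lemma 4.1.
> 2. Draw $X$ as in Theorem 5.1.
> 3. Form $\tilde Z$ and $U$ as in the proof of Theorem 4.1.
> 4. Take the poles $\lambda_j$ of $U$ and the directions $r_j$ of its residues, scaled so that $\|e_j\|_2=1$.
>
> **Output:** the data $(\lambda_j,r_j,\tilde Z(\lambda_j)r_j)$ and the value $D$ of $\tilde Z$ at $s=\infty$.

These data also attain the exponent of Theorem 3.2.

**Theorem 5.2.** *Let $Z\in\mathcal P_n$ and $0<\delta\le c/n^2$. There is a data set $\mathcal D$ of size $n$ such that every $\delta$-perturbation $\mathcal D'$ is a data set and satisfies*
$$\|Z_{\mathcal D'}-Z\|_\infty\le C\,(n^2\delta)^{n/(2n-1)} .$$

*Proof.* Put $\varepsilon=(n^2\delta)^{n/(2n-1)}\le c^{1/2}$. By Theorems 4.1 and 5.1, there is a data set with $\|Z_{\mathcal D}-Z\|_\infty\le\varepsilon$ and $\delta\sum\gamma_j\le C\varepsilon$. From (4) and (9),
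$$|x^{\mathsf H}(\mathbb L'-\mathbb L)x|\le2\delta\sum|x_j|\,\|f\|_2\le C\varepsilon\|f\|_2^2 .$$
Since $x^{\mathsf H}\mathbb Lx\ge\frac12\|f\|_2^2$, we have $\mathbb L'\succ0$ when $c$ is small.

Let $\Theta$ and $\Theta'$ belong to $\mathcal D$ and $\mathcal D'$. On the imaginary axis, $\Theta$ preserves $J$-orthogonal complements, so
$$\Theta\begin{bmatrix}I&I\\D&-D^{\mathsf T}\end{bmatrix}=\begin{bmatrix}I&I\\Z_{\mathcal D}&-Z_{\mathcal D}^{\mathsf H}\end{bmatrix}\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix},\qquad U_i^{\mathsf H}\Phi_{\mathcal D}U_i=D+D^{\mathsf T}.$$
Both $\Phi_{\mathcal D}$ and $D+D^{\mathsf T}$ lie between $\frac12I$ and $CI$. Hence $\|\Theta\|_\infty\le C$ and $\|U_1^{-1}\|_\infty\le C$.

In the variable $s$, write the residues of $\Theta$ and $\Theta'$ at $\lambda_j$ as $\binom{r_j}{w_j}y_j$ and $\binom{r_j}{w_j'}y_j'$, with row vectors $y_j,y_j'$. The second bound in (8) becomes $\|\operatorname{Res}_{\lambda_j}U\|\le C\gamma_j\Re\lambda_j$. The functions $U^{-1}[I\ \ 0]\Theta$ and $U^{-1}[I\ \ 0]\Theta'$ are analytic in the right half-plane. Comparing residues and using the maximum principle gives
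$$\|r_j\|\|y_j\|\le C\gamma_j\Re\lambda_j,\qquad \|r_j\|\|y_j'\|\le C\gamma_j\Re\lambda_j\,\|\Theta'\|_\infty .$$

Now $Y:=\Theta_*J\Theta'$ equals $J$ at infinity and has at most simple poles, at the points $\lambda_j$ and $-\bar\lambda_j$. By (1),
$$\operatorname{Res}_{\lambda_j}Y=\Theta_*(\lambda_j)J\binom{0}{w_j'-w_j}y_j',\qquad \operatorname{Res}_{\lambda_j}Y_*=\Theta'_*(\lambda_j)J\binom{0}{w_j-w_j'}y_j .$$
Since $\Theta_*$ and $\Theta'_*$ are analytic in the right half-plane, both residues have norm at most $C\delta\gamma_j\Re\lambda_j\|\Theta'\|_\infty$. The partial fraction expansion of $Y$ gives $\|Y-J\|_\infty\le C\varepsilon\|\Theta'\|_\infty$.

As $\Theta'=\Theta JY$, we obtain $\|\Theta'-\Theta\|_\infty\le C\varepsilon\|\Theta'\|_\infty$. For small $c$, this implies $\|\Theta'-\Theta\|_\infty\le C\varepsilon$. Equations (2) and (3) now give $\|Z_{\mathcal D'}-Z_{\mathcal D}\|_\infty\le C\varepsilon$. ∎

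## 6. Bounds Independent of the Order

To remove the factor $n^5$, we multiply $F$ by an inner function before shifting it. In the scalar case, $\gamma_j$ is large when $X$ is close to a critical value of $F$. We therefore add zeros that clear all critical values from an annulus of fixed relative width.

**Lemma 6.1.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $0<\rho\le\eta$, and let $b_0$ be a real Blaschke product of degree $d\ge1$. Then $b_0$ divides a real Blaschke product $b$ of degree at most $4d$ that has no critical point $a$ in the disc with*
$$\rho\le|b(a)|\le(1+\eta)\rho .\tag{14}$$

*Proof.* Put $K=1920\pi$, $\eta=e^{-K}$ and $\ell=\log(1/\rho)\ge K$. Start with $b=b_0$. As long as a critical point $a$ satisfies (14), replace $b$ by $b^+=b\,\varphi_a\varphi_{\bar a}$. We bound the number of steps using two quantities.

The first is the number $\nu(b)$ of components of $\{|b|<\rho\}$. Every component contains a zero of $b$, and the set grows at each step. Hence $\nu(b_0)\le d$ and $\nu(b^+)\le\nu(b)+2$.

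The second is the area $\alpha(b)$ of $\{|b|\le3\rho/4\}$ in the invariant measure $(1-|z|^2)^{-2}dA$. It never decreases. Apply Hardy's inequality $\int v^2(1-|z|^2)^{-2}dA\le\int|\nabla v|^2dA$ to $v=\min(-\log|b|,\ell)$, which vanishes on the circle. The right-hand side equals $2\pi\ell\deg b$, so
$$\alpha(b)\le2\pi\deg b/\ell .\tag{15}$$

Consider one step. In a local coordinate at $a$, we have $b=b(a)(1-\zeta^p)$ with $p\ge2$. The segment from $b(a)$ to $(1-\eta)b(a)$ therefore has two lifts $\Gamma_1,\Gamma_2$ under $b$ that leave $a$ along different rays. Both end in $\{|b|<\rho\}$.

Their endpoints lie in different components of this set. Otherwise there would be a Jordan curve in $\{|b|<|b(a)|\}\cup\{a\}$ that leaves $a$ along one ray and returns along the other. Each of the two sectors between these rays contains points arbitrarily close to $a$ with $|b|>|b(a)|$. Near $a$, one of the sectors lies inside the curve, which contradicts the maximum principle.

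*Case 1: both lifts lie in $\{|\varphi_a|\le1/2\}$.* Then $|b^+|<\rho$ on both. The new zero $a$ is thus joined to two different old components, and by symmetry $\bar a$ is also joined to an old component. Hence $\nu(b^+)\le\nu(b)-1$.

*Case 2: one lift leaves $\{|\varphi_a|\le1/2\}$.* By invariance, we may estimate the gain in area with $a=0$. The lift contains an arc $\Gamma\subset\{|z|\le1/2\}$ that joins $0$ to $|z|=1/2$, and $|b-b(0)|\le2\eta\rho$ on $\Gamma$. Let $\omega$ be harmonic in the disc minus $\Gamma$, equal to $0$ on $\Gamma$ and to $1$ on the circle. Put
$$y:=\frac K{4\ell}\le\frac14,\qquad E:=\{0<\omega<y\}.$$
By the two-constants theorem, on $E$ we have
$$|b-b(0)|\le2(\eta\rho)^{1-\omega}\le2\eta^{1/2}\rho\le\rho/10 .$$
Also $\omega\ge\log_2(2|z|)$, so $|z|\le2^{-3/4}<0.6$ on $E$. It follows that $|b|>3\rho/4$ and $|b^+|\le0.6\cdot1.2\rho<3\rho/4$ on $E$.

The level curves of $\omega$ surround $\Gamma$, so each has length at least $1$. By Dirichlet's principle, the energy of $\omega$ is at most $2\pi/\log2<10$. The set $E$ carries the fraction $y$ of this energy. The coarea formula and the Cauchy–Schwarz inequality give
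$$y\le\int_E|\nabla\omega|\,dA\le\big(10y\cdot\operatorname{area}E\big)^{1/2}.$$
Therefore $\alpha(b^+)-\alpha(b)\ge y/10=48\pi/\ell$.

Suppose that $s_1$ steps of Case 1 and $s_2$ steps of Case 2 have been made. Counting components gives $s_1\le d+2s_2$, and (15) gives $24s_2\le\deg b$. Hence
$$\deg b=d+2s_1+2s_2\le3d+6s_2\le3d+\tfrac14\deg b .$$
The process therefore stops with $\deg b\le4d$. ∎

We also need the quantitative form of Carleson's embedding theorem [17, Lecture VII]. If the zeros $z_j$ of a Blaschke product $b$ satisfy $(1-|z_j|^2)|b'(z_j)|\ge t>0$, then their embedding constant satisfies
$$\beta\le C_0\big(1+\log(1/t)\big),\tag{16}$$
where $C_0$ is absolute.

**Theorem 6.1.** *There is a constant $k_0=k_0(m,\mu)$ such that, for all $Z\in\mathcal P_n$ and all integers $k$ with $k_0\le k\le\log(1/\varepsilon)/\log(1/\eta)$,*
$$\kappa(Z,8m^3kn,\varepsilon)\le C\left(\frac{\log(1/\varepsilon)}k\right)^2\varepsilon^{-2-2(m-1)/k}.$$

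*Proof.* We first construct a triangular admissible factor. Gaussian elimination over $\mathbb R(z)$ gives $\Psi=L_*\operatorname{diag}(d_i)L$, with $L$ unit upper triangular. On the circle, $L$ has no poles and $\sigma^2\le d_i\le1$. Write $d_i=u_{i*}u_i$, where $u_i$ is real rational without zeros or poles in the closed disc. Then $\sigma\le|u_i|\le1$ in the disc, and $T:=\operatorname{diag}(u_i)L$ satisfies $T_*T=\Psi$.

Let $F$ be admissible of size $n$. Each entry of $L$ is a quotient of two minors of $\Psi$, and so has degree at most $4n$. There is thus a real Blaschke product $b_0$ with $1\le\deg b_0\le2m^2n$ such that $b_0T$ and $b_0TF^{-1}$ are analytic in the disc. Put
$$\theta=\tfrac12\log(1+\eta),\qquad \rho=e^{-\theta}\tau^{1/k}\le\eta,$$
and take $b$ from Lemma 6.1. The function $b^kTF^{-1}$ is inner. By Lemma 4.1, $F_k:=b^kT$ is admissible, and its size is $mk\deg b\le8m^3kn$.

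We apply Theorem 4.1 to $F_k$ and $X=\operatorname{diag}(t_i)$, where $t_i=(\sigma/2)^{i-1}\tau$. The zeros of $\det(F_k-X)$ are those of the diagonal entries $g_i=b^ku_i-t_i$. Let $\xi$ be a zero of $g_i$ in the disc. Then $t_i\le|b(\xi)|^k\le t_i/\sigma$. For large $k_0$, this implies
$$\big|\log|b(\xi)|-k^{-1}\log\tau\big|\le\theta/2 .$$

Over the annulus (14), $b$ is a covering map. There is therefore an analytic map $\psi$ from $\{|w|<\theta/2\}$ into the disc with $\psi(0)=\xi$ and $b(\psi(w))=b(\xi)e^w$. The Schwarz–Pick lemma, applied to $\psi$ and to $u_i$, gives
$$(1-|\xi|^2)\left|\frac{b'(\xi)}{b(\xi)}\right|\ge\frac\theta2,\qquad (1-|\xi|^2)\left|\frac{u_i'(\xi)}{u_i(\xi)}\right|\le\frac1\sigma .$$
For large $k_0$, we conclude that
$$(1-|\xi|^2)|g_i'(\xi)|\ge t_i\left(\frac{k\theta}2-\frac1\sigma\right)\ge ck\tau .\tag{17}$$

For $l\ne i$, the number $|b(\xi)^ku_l(\xi)|$ lies in $[\sigma t_i,t_i/\sigma]$, whereas $t_l\le\sigma t_i/2$ or $t_l\ge2t_i/\sigma$. Thus $|g_l(\xi)|\ge c\tau$, and $\xi$ is a simple zero of $\det(F_k-X)$.

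Since $\|bT\|\le1$ in the disc, we also have $\|F_k(\xi)-X\|\le C\tau/\rho$. The residue of $(F_k-X)^{-1}$ at $\xi$ is the adjugate divided by $g_i'(\xi)\prod_{l\ne i}g_l(\xi)$. Hence
$$\max_j\gamma_j\le\frac{C}{k\tau\rho^{m-1}} .$$

Finally, $g_i$ is a Blaschke product times an analytic function bounded by $2$. By (16) and (17), its zeros have embedding constant at most $C\log(1/\varepsilon)$. Summing over $i$ gives $\beta\le C\log(1/\varepsilon)$. The second bound of Theorem 4.1 completes the proof. ∎

**Corollary 6.1.** *Every $Z\in\mathcal P_n$ satisfies*
$$\kappa\big(Z,Cn\log(1/\varepsilon),\varepsilon\big)\le C\varepsilon^{-2}.$$
*For $n\ge\log(1/\varepsilon)$, this condition number is optimal over $\mathcal P_n$ up to the constant, even among data sets of unrestricted size. If $m=1$, then also*
$$\kappa(Z,Cn,\varepsilon)\le C\varepsilon^{-2}\log^2(1/\varepsilon).$$

*Proof.* We may take $k_0$ to be an integer. For $\varepsilon\le\eta^{k_0}$, use the largest and the smallest permitted $k$ in Theorem 6.1. For larger $\varepsilon$, use the data for tolerance $\eta^{k_0}$ and enlarge $C$. Optimality follows from Theorem 3.1, because $\varepsilon^{2/n}\ge e^{-2}$. ∎

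**Remark 6.1.** The constants produced by this section are far too large for computation. The result shows that neither the order of the system nor the location of its poles forces a condition number beyond $O(\varepsilon^{-2})$.

## 7. An Analytical Example

For the system (6) with $m=1$, nearly optimal data can be written down. For $0<t<1$, let
$$b_t=\frac{z^n-t}{1-tz^n},\qquad \tilde Z=\frac32\,\frac{2+b_t}{2-b_t}.$$
Lemma 2.1 applies with $U=2/b_t-1$. The nodes are $z_j=t^{1/n}e^{2\pi\imath j/n}$, and $w_j=\frac32r_j$. With $r_j=\sqrt2/(1+z_j)$, the Loewner matrix is the circulant
$$\mathbb L=\left[\frac3{1-\bar z_iz_j}\right]_{i,j=1}^n .$$
Its eigenvalues are $3nt^{2l/n}/(1-t^2)$ for $l=0,\dots,n-1$, so $\operatorname{cond}\mathbb L=t^{-2+2/n}$.

Since $|b_t-z^n|\le2t/(1-t)$ in the disc, we have $\|\tilde Z-Z_n\|_\infty\le12t/(1-t)$. Taking $t=\varepsilon/13$ gives, for all $N\ge n$,
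$$\frac1{16000}\,\varepsilon^{-2+2/n}\le\kappa(Z_n,N,\varepsilon)\le169\,\varepsilon^{-2+2/n}.$$

For instance, $Z_{20}$ has gain $4.5$ and spectral density between $1$ and $9$. Yet every data set that reproduces it within $10^{-12}$ has $\operatorname{cond}\mathbb L>10^{18}$. If the values are uncertain at the level $\delta=10^{-16}$, Theorem 3.2 shows that no data set guarantees an error below $7\cdot10^{-11}$.

## 8. Conclusions

For a fixed number of ports and a bounded ratio of gain to passivity margin, we have determined the worst-case cost of the simple spectral zeros required in [1]. At order $n$ and accuracy $\varepsilon$, the best condition number of the Loewner matrix grows like $\varepsilon^{-2+2/n}$. With a logarithmic factor more states, it is $O(\varepsilon^{-2})$ uniformly in $n$, and this cannot be improved. Errors of size $\delta$ in the values limit the guaranteed accuracy to order $\delta^{n/(2n-1)}$, which is attained for each fixed $n$.

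These limits concern data at distinct nodes. They do not apply to the variant with derivative data mentioned in [1], and Theorem 5.2 does not cover errors in the nodes or directions. We do not know whether the factor $n^5$ can be removed when exactly $n$ nodes are allowed. That question is closely related to the problem of approximating Blaschke products uniformly by interpolating ones [11, 12].
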